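# A short proof of the optimality theorem for tight-constraints mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism protects the individuals in a database by perturbing the answer to a query. How useful the perturbed answer is depends on the prior of the user, and in general no mechanism is best for all priors. For oblivious mechanisms on finite domains and the binary gain function, ElSalamouny, Chatzikokolakis and Palamidessi proved the following. If a *tight-constraints* mechanism exists, then the private mechanisms that are optimal for all *$\epsilon$-regular* priors are exactly those that can be remapped to a tight-constraints one.

In this paper we give a short, self-contained proof of their theorem. It treats the outputs of a mechanism one at a time and rests on a single inequality, whose equality case is the system of tight constraints itself. We then use the same inequality to show that, when the graph of the query is connected, the existence hypothesis can be removed.

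## 1 Introduction

A statistical database is meant to reveal facts about a population without exposing its members. *Differential privacy* [1] expresses this requirement by limiting, through a parameter $\epsilon$, the influence of any single record on the distribution of the reported answer. The limit is enforced by a random *mechanism*, so a user can only guess the exact answer from the reported one. We measure the *utility* of the mechanism by the probability that her guess is right. This probability depends on her side knowledge, which is modelled by a *prior*.

One would like the same mechanism to be optimal for all users. Ghosh, Roughgarden and Sundararajan [2] achieved this for counting queries, but Brenner and Nissim [3] showed that it is impossible in general. ElSalamouny, Chatzikokolakis and Palamidessi [4] therefore restricted the priors to a polytope, whose members they called *$\epsilon$-regular*. Their main theorem describes all the mechanisms that are optimal on the whole polytope, provided that a so-called *tight-constraints* mechanism exists. They later extended this theory to general metrics [5], a setting in which universal optimality was studied further in [6].

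The proof in [4] composes the mechanism with the guessing strategy of the user. It then sums the privacy constraints into a linear system, with slack variables, for the diagonal of the product. This yields an upper bound on the utility, but the condition for reaching the bound speaks only of the diagonal. A separate perturbation argument is needed to recover the other entries.

We avoid this detour by looking at one output at a time. Suppose that Alice's prior is proportional to $e^{-\epsilon d(i,k)}$ as a function of the answer $k$, where $i$ is her favourite answer and $d$ is the distance between answers. These are the *corner priors* of [4], and the $\epsilon$-regular priors are their mixtures. Differential privacy says precisely that no output can make Alice strictly prefer another guess to $i$. Now consider a user whose prior mixes all the corners. She does at most as well as the corresponding mixture of corner users, because they may guess separately and she must guess once. She does equally well exactly when, at each output, a single guess $k$ is as good as $i$ for every corner $i$. These ties are the tight constraints.

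Several ingredients come from earlier work. The theorem and the value of the upper bound are those of [4], and both proofs can be read as linear programming duality with the same weights. Bounding a guessing probability by one measure on the outputs that dominates every weighted hypothesis is a classical device of Holevo and of Yuen, Kennedy and Lax; see [7]. Merging the columns of a mechanism that share a best guess was used for differential privacy by Alvim et al. [8].

**Contribution**

- We prove the optimality theorem [4, Theorem 3] in full, that is, in both directions and for both utility and min-mutual information. The proof uses no slack variables, no characterisation of mechanisms by their diagonals, and no preservation of privacy under remapping.
- Under the same hypotheses, the proof shows that optimality can be read off the columns of a mechanism, and that deterministic remaps suffice.
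- For connected query graphs, we show that a mechanism optimal for all $\epsilon$-regular priors can exist only if a tight-constraints mechanism does.

**Plan of the paper** Sections 2 and 3 give the definitions and verify three routine facts about them. Section 4 proves the optimality theorem and compares the proof with the original one. These sections depend on no outside result. Section 5 removes the existence hypothesis, and Section 6 concludes. Only the proof of the additional result of Section 5 is deferred to the appendix.

## 2 Preliminaries

We work in the model of [4], and fix a query $f$ and a parameter $\epsilon>0$.

### 2.1 Differential privacy

Let $\mathcal R_f$ be the finite set of results of $f$. Two distinct results are *adjacent* if they arise from databases that differ in one record. We write $d$ for the distance in the resulting graph, and define the matrix $\Phi$ by

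$$\phi_{ik}=e^{-\epsilon\, d(i,k)}\qquad(i,k\in\mathcal R_f),$$

with $\phi_{ik}=0$ if no path joins $i$ and $k$.

Mechanisms are *oblivious*, meaning that they see the database only through the query result. Thus a mechanism is a stochastic matrix $X=(x_{io})$, where $x_{io}$ is the probability of reporting $o$, from a finite set $\mathcal O$, on the result $i$.

**Definition 1 (differential privacy).** *A mechanism $X$ is $\epsilon$-differentially private, or simply* private, *if $x_{ko}\le e^{\epsilon}x_{io}$ for all adjacent $i,k$ and all outputs $o$.*

Chaining this condition along a shortest path, we see that a private mechanism satisfies

$$\phi_{ik}\,x_{ko}\le x_{io}\qquad\text{for all } i,k\in\mathcal R_f,\ o\in\mathcal O. \tag{1}$$

Conversely, (1) for adjacent $i,k$ is the definition of privacy.

### 2.2 Utility and min-mutual information

A *prior* is a probability row vector $\boldsymbol\pi$ on $\mathcal R_f$. A *remap* is a stochastic matrix $R=(r_{ok})$, where $r_{ok}$ is the probability of guessing the result $k$ on the output $o$. The utility for the binary gain function is the probability of a correct guess:

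$$\mathcal U(X,\boldsymbol\pi,R)=\sum_k\pi_k\,(XR)_{kk}=\sum_o\sum_k r_{ok}\,\pi_k x_{ko}.$$

For each $o$, the inner sum is an average of the numbers $\pi_kx_{ko}$. It is largest when all the weight is on a *best guess*, that is, on a $k$ maximising $\pi_kx_{ko}$. This gives the standard formula (cf. [8, 9])

$$\mathcal U(X,\boldsymbol\pi):=\max_R\ \mathcal U(X,\boldsymbol\pi,R)=\sum_o\max_k\pi_kx_{ko}. \tag{2}$$

**Definition 2 (optimal mechanism).** *A private mechanism $X$ is* optimal *for $\boldsymbol\pi$ if it maximises $\mathcal U(X,\boldsymbol\pi)$ among all private mechanisms, with arbitrary finite output sets.*

The *min-mutual information* is defined by

$$\mathcal L(X,\boldsymbol\pi)=\log_2\sum_o\max_k\pi_kx_{ko}-\log_2\max_k\pi_k .$$

By (2), for a fixed prior it is a strictly increasing function of $\mathcal U(X,\boldsymbol\pi)$. Hence optimality for utility and optimality for min-mutual information are the same property.

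## 3 Regular priors and tight-constraints mechanisms

The following two notions were introduced in [4].

**Definition 3 ($\epsilon$-regular prior).** *A prior $\boldsymbol\pi$ is* $\epsilon$-regular *if it has the form $\boldsymbol y\,\Phi$, that is, $\pi_k=\sum_i y_i\phi_{ik}$, with all $y_i\ge0$.*

**Definition 4 (tight-constraints mechanism).** *A mechanism $T$ with output set $\mathcal R_f$ is a* tight-constraints mechanism *if*

$$t_{ik}=\phi_{ik}\,t_{kk}\qquad\text{for all } i,k\in\mathcal R_f. \tag{3}$$

Such a mechanism is private. Indeed, the triangle inequality gives $\phi_{ih}t_{hk}=\phi_{ih}\phi_{hk}t_{kk}\le\phi_{ik}t_{kk}=t_{ik}$, which is (1).

## 4 Optimality

We can now state and prove the main theorem of [4]. As in that paper, optimality is a property of private mechanisms, and we make this explicit in the statement.

**Theorem 1 (optimality, [4, Theorem 3]).** *Suppose that a tight-constraints mechanism exists for $f$ and $\epsilon$, and let $X$ be a private mechanism. Then $X$ is optimal for every $\epsilon$-regular prior, for both utility and min-mutual information, if and only if $XR$ is a tight-constraints mechanism for some remap $R$.*

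*Proof.* Let $\boldsymbol\pi=\boldsymbol y\,\Phi$ be a prior with $\boldsymbol y\ge0$. By (1), for every output $o$ and every guess $k$,

$$\pi_k\,x_{ko}=\sum_i y_i\,\phi_{ik}\,x_{ko}\ \le\ \sum_i y_i\,x_{io}. \tag{4}$$

The right side does not depend on $k$. Maximising over $k$ and summing over $o$, we obtain a bound valid for every private mechanism:

$$\mathcal U(X,\boldsymbol\pi)\le\sum_i y_i. \tag{5}$$

*(If.)* Let $T=XR$ be a tight-constraints mechanism. Then

$$\mathcal U(X,\boldsymbol\pi,R)=\sum_k\pi_k\,t_{kk}=\sum_{i,k}y_i\,\phi_{ik}\,t_{kk}=\sum_{i,k}y_i\,t_{ik}=\sum_i y_i .$$

So $X$ reaches the bound (5), and is optimal for $\boldsymbol\pi$.

*(Only if.)* Take all $y_i$ positive, scaled so that $\boldsymbol\pi=\boldsymbol y\,\Phi$ is a prior. A tight-constraints mechanism exists, is private, and reaches (5) by the last computation with the identity remap. Being optimal, $X$ reaches (5) too. Choose a best guess $\rho(o)$ for each output $o$. Equality in (5) forces equality in (4) whenever $k=\rho(o)$. As all $y_i$ are positive, this equality holds term by term:

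$$x_{io}=\phi_{ik}\,x_{ko}\qquad\text{for all } i,\text{ whenever } k=\rho(o). \tag{6}$$

Let $R$ be the remap that guesses $\rho(o)$ on the output $o$. Summing (6) over the outputs with $\rho(o)=k$ gives $(XR)_{ik}=\phi_{ik}(XR)_{kk}$. Thus the stochastic matrix $XR$ satisfies (3). □

The proof applies unchanged to any finite metric space, with (1) as the definition of privacy. It also gives a test for optimality that involves no search for a remap.

**Corollary 1 (column characterisation).** *Suppose that a tight-constraints mechanism exists. For a private mechanism $X$, the following are equivalent.*

1. *$X$ is optimal for every $\epsilon$-regular prior.*
2. *$X$ is optimal for some prior $\boldsymbol y\,\Phi$ with all $y_i>0$.*
3. *Every column of $X$ is a non-negative multiple of a column of $\Phi$.*
4. *$XR$ is a tight-constraints mechanism for some deterministic remap $R$.*

*Proof.* Since $\phi_{kk}=1$, item 3 says that (6) holds for some function $\rho$. The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ are therefore the successive steps of the "only if" part, and $4\Rightarrow1$ follows from the "if" part. □

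### 4.1 Comparison with the original proof

Both proofs use the three routine facts verified in Sections 2 and 3, which are Propositions 1, 5 and 7 of [4]. Beyond these, the original proof has four stages:

1. It observes that the product $XR$ is again private.
2. It introduces a slack vector $\boldsymbol s$ with $\Phi\operatorname{diag}(XR)+\boldsymbol s=\mathbf 1$, and expresses the utility through $\boldsymbol s$ [4, Lemma 2].
3. It deduces the bound (5), with the equality condition $\Phi\operatorname{diag}(XR)=\mathbf 1$ [4, Theorem 1].
4. It shows that a private mechanism satisfying this condition has tight constraints. To do so, it builds a second mechanism with the same diagonal and derives a contradiction from any difference between the two [4, Lemma 3].

Here, the one-line inequality (4) takes the place of stages 2 and 3. Stage 1 disappears because (4) concerns $X$ itself. Stage 4 disappears because we examine equality before summing over the outputs, so the off-diagonal entries are never discarded.

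The term-by-term argument also shows where the positivity of $\boldsymbol y$ is needed.

*Example 1.* Take two adjacent results, $e^{-\epsilon}=1/2$ and $\boldsymbol y=(2/3,0)$, so that $\boldsymbol\pi=(2/3,1/3)$. Let $X$ always report the first result, and let $R$ be the identity. The utility is $2/3=\sum_i y_i$, although $\Phi\operatorname{diag}(XR)=(1,1/2)^{t}\ne\mathbf 1$. Thus the equality condition of stage 3, read for a single prior, is not necessary when $\boldsymbol y$ has a zero entry. The optimality theorem is unaffected, since it quantifies over all $\epsilon$-regular priors.

## 5 Removing the existence hypothesis

The hypothesis of Theorem 1 was used only to know that some private mechanism reaches the bound (5). When $\boldsymbol y$ is supported on two results, the truncated geometric mechanism of [2], placed along a shortest path between them, can play this role instead. This leads to the following result, proved in the appendix.

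**Theorem 2 (necessity).** *Suppose that the graph of $f$ is connected. If some private mechanism is optimal for every $\epsilon$-regular prior, then a tight-constraints mechanism exists. Consequently, for such queries the equivalence in Theorem 1 holds without the existence hypothesis.*

The graph is connected whenever any database can be turned into any other by changing one record at a time.

*Example 2.* A database holds the votes of at least two voters, each choosing one of three candidates. The query returns the unanimous winner, or "none" if there is no such candidate. Its graph is a star with centre $c=\text{none}$ and three leaves. Put $\alpha=e^{-\epsilon}$. A matrix satisfying (3) has row sums 1 exactly when

$$t_{cc}+\alpha\sum_{l}t_{ll}=1,\qquad \alpha\,t_{cc}+t_{ll}+\alpha^2\sum_{l'\ne l}t_{l'l'}=1\quad\text{for each } l,$$

where $l,l'$ range over the leaves. Subtracting $\alpha$ times the first equation from the second gives $t_{ll}=1/(1+\alpha)$, and then $t_{cc}=(1-2\alpha)/(1+\alpha)$. These values are non-negative exactly when $\alpha\le1/2$. By Theorems 1 and 2, this query has a mechanism that is optimal for all $\epsilon$-regular priors if and only if $\epsilon\ge\ln2$.

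## 6 Conclusion and future work

We have derived the optimality theorem of [4] from one weighted sum of the privacy constraints on a single output. The inequality bounds the utility, and its equality case gives the tight constraints together with the required remap. For connected query graphs, it also shows that the existence of a tight-constraints mechanism is necessary for the $\epsilon$-regular priors to share an optimal mechanism.

All our results concern the binary gain function. The proof of Theorem 2 moreover uses shortest paths made of unit steps, and we leave open whether that theorem holds in arbitrary finite metric spaces.

## References

1. Dwork, C.: Differential privacy. In: Proc. of ICALP. LNCS 4052, Springer (2006) 1–12
2. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. SIAM J. Comput. **41**(6) (2012) 1673–1693
3. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. SIAM J. Comput. **43**(5) (2014) 1513–1540
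4. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: A differentially private mechanism of optimal utility for a region of priors. In: Proc. of POST, Springer (2013). Numbering follows the authors' version with appendix.
5. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind. A Tribute to Prakash Panangaden, Springer (2014). Consulted in abstract only; the comparison of proofs is with [4].
6. Fernandes, N., McIver, A., Palamidessi, C., Ding, M.: Universal optimality and robust utility bounds for metric differential privacy. In: Proc. of CSF, IEEE (2022)
7. König, R., Renner, R., Schaffner, C.: The operational meaning of min- and max-entropy. IEEE Trans. Inf. Theory **55**(9) (2009) 4337–4347. arXiv:0807.1338
8. Alvim, M.S., Andrés, M.E., Chatzikokolakis, K., Palamidessi, C.: On the relation between differential privacy and quantitative information flow. In: Proc. of ICALP. LNCS 6756, Springer (2011) 60–76
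9. Smith, G.: On the foundations of quantitative information flow. In: Proc. of FOSSACS. LNCS 5504, Springer (2009) 288–302

## Appendix

### A Proof of Theorem 2

*Proof.* Note first that (4) and (5) were derived without the existence hypothesis. Let $X$ be optimal for every $\epsilon$-regular prior. Fix a non-zero column $o$ of $X$, and let $j$ maximise $x_{jo}$. We claim that

$$x_{io}=\phi_{ij}\,x_{jo}\qquad\text{for all } i\in\mathcal R_f. \tag{7}$$

This is clear for $i=j$. Fix $i\ne j$, put $m=d(i,j)$ and $\alpha=e^{-\epsilon}$, and let $i=v_0,v_1,\dots,v_m=j$ be a shortest path. Set $y_i=y_j=\gamma$ and let all other entries of $\boldsymbol y$ be zero, where $\gamma>0$ makes $\boldsymbol\pi=\boldsymbol y\,\Phi$ a prior. Then $\pi_{v_b}=\gamma(\alpha^b+\alpha^{m-b})$ for $0\le b\le m$.

We construct a private mechanism that reaches (5) for this prior. For $a,b\in\{0,\dots,m\}$, let

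$$g_{ab}=\alpha^{|a-b|}\,w_b,\qquad w_0=w_m=\frac1{1+\alpha},\qquad w_b=\frac{1-\alpha}{1+\alpha}\quad(0<b<m).$$

This is the truncated geometric mechanism of [2]. It is stochastic, because row $a$ is the distribution of $a+N$ clamped to $[0,m]$, where $P(N=n)=\frac{1-\alpha}{1+\alpha}\,\alpha^{|n|}$ for $n\in\mathbb Z$.

For $h\in\mathcal R_f$, put $\lambda(h)=\min\{d(i,h),m\}$ and $z_{hb}=g_{\lambda(h),b}$. The values of $\lambda$ at adjacent results differ by at most 1, so the mechanism $Z=(z_{hb})$ is private. Since $\lambda(v_b)=b$, guessing $v_b$ on the output $b$ gives utility

$$\sum_b\pi_{v_b}\,w_b=\gamma\sum_b\,(g_{0b}+g_{mb})=2\gamma ,$$

which is the bound (5).

Being optimal, $X$ also reaches this bound. Hence (4) is an equality for a best guess $k$ at the output $o$. As $y_i$ and $y_j$ are positive, it follows from (1) that

$$x_{io}=\phi_{ik}\,x_{ko}\qquad\text{and}\qquad x_{jo}=\phi_{jk}\,x_{ko}.$$

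By the choice of $j$, the second equation gives $0<x_{jo}\le\phi_{jk}\,x_{jo}$. So $\phi_{jk}=1$, which means $k=j$ because $\epsilon>0$. The first equation is then (7), as claimed.

Now set $\rho(o)=j$, with $j$ chosen as above for each non-zero column $o$, and define $\rho$ arbitrarily on the zero columns. Then (6) holds. As in the last step of the proof of Theorem 1, the remap $R$ given by $\rho$ makes $XR$ a tight-constraints mechanism.

Finally, each side of the equivalence in Theorem 1 now implies that a tight-constraints mechanism exists, so this hypothesis can be omitted. □
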